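# Tight Rank Bounds for Converting Max-Product Factors into Sum-Product Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor Graph Neural Networks (FGNNs) represent both Sum-Product and Max-Product belief propagation, but under different low-rank assumptions. For the first, a factor is a sum of few rank-1 tensors. For the second, it is a maximum of few rank-1 tensors. We determine the cost of passing from one assumption to the other. For any fixed relative error, a maximum of $R$ positive rank-1 tensors can be approximated in every entry by a sum of $2^{O(\sqrt R)}$ complex rank-1 tensors, and $2^{\Omega(\sqrt R)}$ terms are sometimes necessary. The bound is independent of the number $n$ of variables, their numbers of states and the range of the potentials. Real weights cost at most an extra factor $n+1$. We also find the dependence on the error, up to absolute constants in the exponent. Cancellation is essential: with nonnegative weights, any fixed improvement on the trivial approximation factor $R$ can require exponentially many terms in $n$. In the other direction, approximating a nonnegative sum of $R$ terms by a maximum takes $2^{\Theta(R)}$ terms in the worst case at fixed error.

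## 1 Introduction

Higher-order factors describe dependencies that pairwise models miss, but their tables grow exponentially with the number of variables. Efficient message passing therefore depends on compact representations. The FGNN of Zhang et al. (2023) is built on two of them. A factor that is a sum of $K$ rank-1 tensors has its Sum-Product messages computed by a layer of width $K$. A factor that is a maximum of $R$ rank-1 tensors has its Max-Product messages computed by a network whose size is polynomial in $R$, the order and the number of states.

It is natural to ask whether one low-rank assumption is enough for both results. Consider a factor whose logarithm is the upper envelope of $R$ linear functions. Replacing the maximum by a sum gives a Sum-Product layer of width $R$, but its messages can be wrong by a factor $R$. An exact conversion has no rank bound in terms of $R$, as the matrix $\max(a,b)$ shows. What remains is the width needed for a prescribed relative error.

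In this paper, we determine that width. Let $S(R,\alpha)$ be the number of complex rank-1 terms needed, in the worst case over all orders and state spaces, to approximate a maximum of $R$ positive rank-1 tensors within a factor $\alpha$. For $R\ge2$ we prove

$$
\begin{aligned}
\log S(R,\alpha)&=\Theta\big(\log R+\sqrt{R/\alpha}\big), &&\alpha\ge 5/4,\\
\log S(R,1+2^{-L})&=\Theta\big(L+\sqrt{R\ell}\,\log \ell\big), &&L\ge2,\quad \ell=\min(R,L).
\end{aligned}\tag{1}
$$

Thus low-rank Sum-Product extends, at any fixed accuracy, to every positive factor covered by the Max-Product result, at a cost subexponential in $R$. With width polynomial in $R$, the best worst-case approximation factor is of order $R/\log^2R$. The lower bounds concern layers that read the message out linearly from their channels, as low-rank Sum-Product does. They do not cover arbitrary nonlinear readouts.

We then show that the conversion needs cancellation. Even for $R=2$, a fixed factor below two can require $2^n/n^{O(1)}$ nonnegative terms on $n$ binary variables, although a constant number of complex terms suffice. Finally, converting nonnegative sums to maxima at fixed accuracy costs $2^{\Theta(R)}$ terms, so the square-root saving holds in one direction only.

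## 2 Related work

Sums of rank-1 tensors were used for inference by Wrigley et al. (2017) and turned into neural layers by Dupty and Lee (2020). Envelope representations come from Kohli and Kumar (2010). Zhang et al. (2023) place both in one architecture without comparing their sizes. For matrices, the size of a maximum decomposition is the Barvinok rank (Develin et al., 2005). Karaev and Miettinen (2019) observe that it is incomparable with ordinary rank when exact equality is required.

The closest quantitative results concern Boolean matrices, where a maximum is an OR. The approximate rank of set disjointness on $R$ elements is $2^{\Theta(\sqrt R)}$ (Buhrman and de Wolf, 2001; Razborov, 2003; Aaronson and Ambainis, 2005; Klivans and Sherstov, 2010). Our lower bound at constant error is essentially this known result. In contrast, our upper bound must handle real potentials with unbounded range, relative error and any number of variables. The answers also differ at high accuracy. Inclusion–exclusion bounds the Boolean case by $2^R$, whereas (1) gives $2^{\Theta(R\log R)}$ at $L=R$. General entrywise approximation results (Udell and Townsend, 2019; Budzinskiy, 2024) give additive error under boundedness and smoothness assumptions.

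Several of our tools are borrowed. The polynomial in Proposition 2(a) follows the small-error search algorithm of Buhrman et al. (1999). The sampling step is Maurey's method (see Barron, 1993). Lemma 3 is a weighted form of the pattern matrix argument of Sherstov (2011) and Lee and Zhang (2010). The use of the Hilbert matrix for order comparisons goes back to Kwapień and Pełczyński (1970).

Loconte et al. (2024) give other exponential separations between subtractive and nonnegative models. Our separation locates the exact approximation factor at which nonnegative sums fail. The upper bound in Theorem 9(a) uses monomial lower bounds from geometric programming (Duffin, 1970), and the parity example in Theorem 9(b) is standard.

## 3 Preliminaries

### 3.1 Tensor decompositions

A *factor* is a positive function $\phi(x_1,\dots,x_n)$ on a product of finite sets. A rank-1 tensor is a product $\prod_iw_i(x_i)$. The complex, real or nonnegative *CP rank* is the least number of rank-1 tensors in a sum decomposition, with the $w_i$ restricted accordingly.

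The *max-rank* of $\phi$ is the least $R$ such that $\phi=\max_{r\le R}u_r$ for nonnegative rank-1 tensors $u_r$. Since $\phi$ is positive, zero weights can be made slightly positive without changing the maximum. We therefore take every $u_r$ positive.

A real tensor $\tilde\phi$ is an *$\alpha$-approximation* of $\phi$ if $\phi\le\tilde\phi\le\alpha\phi$ in every entry. Then $S(R,\alpha)$ is the supremum, over factors of max-rank at most $R$, of the least complex CP rank of an $\alpha$-approximation. We write $\log$ for the base-two logarithm.

### 3.2 Low-rank belief propagation

Given incoming messages $m_j$, the Sum-Product message to variable $i$ is $\sum_{\mathbf x\setminus x_i}\phi(\mathbf x)\prod_{j\ne i}m_j(x_j)$. For a sum of $K$ rank-1 tensors it equals

$$
\mathbf W_i\bigodot_{j\ne i}\mathbf W_j^{\top}m_j,\tag{2}
$$

where each $\mathbf W_j$ has $K$ columns and $\odot$ is the entrywise product. An $\alpha$-approximation of $\phi$ preserves all these messages within a factor $\alpha$, for all nonnegative inputs. Taking point masses as inputs gives the converse.

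### 3.3 Polynomial and matrix inequalities

We use three published results.

**Fact A** (Nisan and Szegedy, 1994). Let a real polynomial $P$ satisfy $b_1\le P(j)\le b_2$ for $j=0,\dots,k$, and $|P'(x)|\ge c>0$ for some $x\in[0,k]$. Then $\deg P\ge\sqrt{ck/(c+b_2-b_1)}$.

**Fact B** (Buhrman et al., 1999; see de Wolf, 2008, Theorem 1). For $2^{-k}\le\varepsilon\le1/3$, a polynomial within $\varepsilon$ of OR on all $k$-bit inputs has degree $\Omega(\sqrt{k\log(1/\varepsilon)})$.

**Fact C** (Hilbert's inequality). The $N\times N$ matrix with zero diagonal and other entries $1/(a-b)$ has spectral norm at most $\pi$.

## 4 Converting Between Decompositions

In this section, we construct the conversion from maxima to sums and show that it is optimal. We then treat nonnegative weights and the reverse conversion. All proofs are in the appendix.

### 4.1 From Maxima to Sums

Put $t_r=\ln u_r(\mathbf x)$ and $M=\max_rt_r$, so that $\phi=e^M$. Each $t_r$ is a sum of univariate functions. Hence $e^{\langle s,t\rangle}$ is a rank-1 tensor for every $s\in\mathbb C^R$, where $\langle s,t\rangle=\sum_rs_rt_r$. It is enough to approximate $e^M$ on all of $\mathbb R^R$ by a short *exponential sum* $\sum_jc_je^{\langle s_j,t\rangle}$.

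We start from $e^M=\int e^\tau\,\mathbf 1[\text{some }t_r>\tau]\,d\tau$. Each comparison is replaced by a window, and the OR by a polynomial. For $0<\delta\le1\le A$, let

$$g=\delta^{-1}\mathbf 1_{[0,\delta]}*\mathbf 1_{[0,A]}.$$

This trapezoid takes values in $[0,1]$, equals one on $[\delta,A]$ and vanishes outside $(0,A+\delta)$. For a real polynomial $p$ with $p(0)=0$, define

$$
y_t(\tau)=\sum_{r=1}^Rg(t_r-\tau),\qquad F(t)=\int_{\mathbb R}e^\tau p(y_t(\tau))\,d\tau.\tag{3}
$$

A Fourier series for the window would be periodic, so it would confuse values $t_r$ that are far apart. We avoid this by extracting a geometric mean of the $e^{t_r}$ from each product of windows. Whenever periodicity causes an error, that mean is negligible compared with $e^M$. This step removes all dependence on the range of the potentials.

**Proposition 1.** *Suppose $\deg p\le D$, $p(0)=0$ and $|p|\le\beta$ on $[0,R]$, where $D,\beta\ge1$. Let $0<\eta<1$ and $B=4+\ln(A/\delta)$. There is a real-valued exponential sum $E$ with $\big(RA\beta B^D/(\delta\eta)\big)^{O(1)}$ terms such that $|E-F|\le\eta e^M$ on $\mathbb R^R$.*

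It remains to choose $p$. At high accuracy we use the fact that $y_t(\tau)$ is usually either large or an integer. Only the $\ell$ largest coordinates of $t$ can spoil this, so the window need not become sharper as $R$ grows.

**Proposition 2.** *Let $R\ge2$. A polynomial $p$ with $p(0)=0$ can be chosen in each of the following ways.*

*(a) For an integer $L\ge2$, take $\ell=\min(R,L)$, $A=L$ and $\delta=2^{-L}/\ell$. Then $\deg p\le6\sqrt{R\ell}$, $|p|\le2$ on $[0,R]$, and $|F-e^M|\le3\cdot2^{-L}e^M$.*

*(b) For $2\le\beta\le R$, take $A=2$ and $\delta=1$. Then $\deg p\le4\sqrt{R/\beta}$, $|p|\le\beta$ on $[0,R]$, and $0.23\,e^M\le F\le\beta e^M$.*

### 4.2 Optimality of the Conversion

In part (a), each degree of $p$ costs a factor polynomial in $B=\Theta(L)$. To show that this cost is necessary, we turn a low-rank approximation back into a polynomial.

Let $H$ be a real matrix with $\sum|H_{ab}|=1$. Assume that the row sums $\rho_a$ and column sums $\rho'_b$ of $|H|$ are positive. Let $\lambda$ be the spectral norm of $(H_{ab}/\sqrt{\rho_a\rho'_b})$.

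A *gadget* has a row input $(a,\sigma)$ and a column input $(b,\sigma')$, with $\sigma,\sigma'\in\{\pm1\}$. Its value is the sign of $\sigma\sigma'H_{ab}$. For $z=\pm1$,

$$\mu_z=\tfrac14\big(|H_{ab}|+z\sigma\sigma'H_{ab}\big)$$

is a probability distribution on inputs of value $z$.

**Lemma 3.** *Let $V$ be a real matrix indexed by the row and column inputs of $k$ gadgets, with rank at most $K$ and entries in $[-\gamma,\gamma]$. Let $f(z)$ be its mean under $\mu_{z_1}\otimes\dots\otimes\mu_{z_k}$. For every integer $D\ge1$, some polynomial of degree less than $D$ is within $\gamma\sqrt K\lambda^D$ of $f$ on $\{\pm1\}^k$.*

We apply the lemma with a Hadamard matrix for coarse accuracy and with the Hilbert matrix for fine accuracy.

**Proposition 4.** *Both lower bounds in (1) hold already for factors of two variables. For each fixed $\alpha$, the bound $2^{\Omega(\sqrt R)}$ also holds for factors of at most $R/2$ binary variables.*

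Combining these propositions gives the main result.

**Theorem 5.** *The estimates (1) hold, with absolute implied constants, for all integers $R,L\ge2$ and all $\alpha\ge5/4$. Every factor of order $n$ and max-rank at most $R$ has an $\alpha$-approximation of real CP rank at most $(n+1)S(R,\alpha)$, for every $\alpha>1$.*

Messages are usually normalized, and an FGNN may untie the matrices in (2) or compute its channels by a neural network. The lower bounds survive these changes.

**Corollary 6.** *Fix $\alpha>1$. For every factor of max-rank at most $R$, a layer (2) gives all Sum-Product messages within a factor $\alpha$ using $2^{O(\sqrt R)}$ complex channels, or $(n+1)2^{O(\sqrt R)}$ real channels.*

*Conversely, consider any module whose message to a variable is a fixed linear function of $K$ arbitrarily computed channels. Suppose that for every nonzero nonnegative input this message is an $\alpha$-approximation up to a positive scale. Then some two-variable factor of max-rank at most $R$ forces $K\ge2^{\Omega(\sqrt R)}$.*

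### 4.3 Nonnegative Weights

The sum $\sum_ru_r$ is an $R$-approximation of $\max_ru_r$. We show that short nonnegative sums can do no better.

Take $b$ blocks of $N$ binary variables, with $N$ even. Let $k_r$ be the number of ones in block $r$, minus $N/2$. For a tensor $w$, write $\bar w(k)$ and $w^*(k)$ for its mean and maximum over the assignments with a given $k\in\mathbb Z^b$.

**Lemma 7.** *Fix integers $b,J\ge1$ and $\delta>0$. There is $C$ such that, for all large even $N$, every positive rank-1 tensor $w$ satisfies one of the following throughout $\{-J,\dots,J\}^b$:*

*(i) $\bar w(k)\le N^C2^{-N}w^*(k)$;*

*(ii) $\ln\bar w(k)$ is within $\delta$ of an affine function of $k$.*

Terms of type (i) contribute little unless there are exponentially many. Terms of type (ii) cannot switch off where the $R$ branches of a maximum meet, so their contributions add up there.

**Theorem 8.** *Fix $R\ge2$ and $1\le\alpha<R$. There is $C$ such that, for all large even $N$, every $\alpha$-approximation of*

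$$\phi=\max\big(1,8^{k_1},\dots,8^{k_{R-1}}\big)$$

*has nonnegative CP rank at least $2^N/N^C$. This factor has $(R-1)N$ binary variables and max-rank at most $R$.*

### 4.4 From Sums to Maxima

The reverse conversion has no square-root saving, and for signed sums it admits no bound independent of the order.

**Theorem 9.** *Fix $\alpha>1$. Implied constants may depend on $\alpha$.*

*(a) Every factor of nonnegative CP rank at most $R$ has an $\alpha$-approximation of max-rank $2^{O(R)}$. The factor $1+x_1+\dots+x_{R-1}$ on binary variables requires max-rank $2^{\Omega(R)}$.*

*(b) Some factor of $n$ binary variables and real CP rank at most two has no $\alpha$-approximation of max-rank below $2^{n-1}$.*

## 5 Conclusion

We have determined how far each of the two low-rank assumptions behind FGNNs can replace the other. At fixed accuracy, a maximum of $R$ terms costs $2^{\Theta(\sqrt R)}$ complex summands in the worst case. A nonnegative sum of $R$ terms costs $2^{\Theta(R)}$ terms in a maximum. Among maxima, nonnegative sums and complex sums, only complex sums approximate the other two formats to every fixed accuracy with a size independent of the order. We have not optimized constants, and we do not address whether training finds these decompositions.

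## Appendix A. Proofs

### A.1 The upper bounds

Write $T_k$ for the Chebyshev polynomial of degree $k$.

**Proof of Proposition 1.**

*Expansion.* Write $p(Rz)=\sum_{1\le k\le D}a_kz^k$. Its coefficients in the basis $T_k(2z-1)$ are at most $2\beta$ in absolute value. By the Chebyshev recurrence, the absolute coefficients of $T_k(2z-1)$ sum to at most $7^k$. Thus $\sum|a_k|\le3\beta7^D$.

Put $g_k(v)=g(v)e^{-|v|/k}$. For $\mathbf r\in\{1,\dots,R\}^k$, put $G_{\mathbf r}=\exp(\frac1k\sum_jt_{r_j})\le e^M$. Since $g$ is supported on $v\ge0$, expanding (3) gives

$$
F=\sum_ka_kR^{-k}\sum_{\mathbf r}I_{\mathbf r},\qquad I_{\mathbf r}=G_{\mathbf r}\int_{\mathbb R}\prod_{j=1}^kg_k(t_{r_j}-\tau)\,d\tau .
$$

*Periodization.* Let $P=4A+2D\ln(9\beta A7^D/\eta)$. Let $h_k$ be the $P$-periodic function equal to $g_k$ on $[-P/2,P/2]$. Define

$$
\tilde I_{\mathbf r}=G_{\mathbf r}\int_0^P\prod_jh_k(t_{r_j}-\tau)\,d\tau
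=G_{\mathbf r}\int_{\mathbb R}g_k(t_{r_1}-\tau)\prod_{j\ge2}h_k(t_{r_j}-\tau)\,d\tau .
$$

Suppose the $t_{r_j}$ differ by at most $P/2$. Wherever the first factor is nonzero, all arguments lie in $(-P/2,P)$, where $h_k=g_k$. Hence $\tilde I_{\mathbf r}=I_{\mathbf r}$.

Otherwise $I_{\mathbf r}=0$ and $G_{\mathbf r}\le e^{M-P/(2D)}$. As $\int g=A$, we get $0\le\tilde I_{\mathbf r}\le Ae^{M-P/(2D)}$. Replacing every $I_{\mathbf r}$ by $\tilde I_{\mathbf r}$ therefore changes $F$ by at most $\eta e^M/3$.

*Fourier coefficients.* The periodic extension of $g$ has coefficients bounded by

$$\min\Big\{\frac AP,\ \frac1{\pi|\nu|},\ \frac P{\pi^2\delta\nu^2}\Big\}.$$

Splitting at $|\nu|=P/A$ and $|\nu|=P/\delta$ bounds their absolute sum by $\frac94+\frac2\pi(1+\ln\frac A\delta)+\frac4{\pi^2}\le B$.

The periodic extension of $e^{-|v|/k}$ from $[-P/2,P/2]$ has coefficients

$$\frac{2}{kP}\cdot\frac{1-(-1)^\nu e^{-P/(2k)}}{k^{-2}+(2\pi\nu/P)^2}\ge0,$$

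which sum to its value one at zero. Taking the product gives $\sum_\nu|\hat h_k(\nu)|\le B$. Also, $h_k$ is $(2/\delta)$-Lipschitz, so Parseval and Cauchy–Schwarz give $\sum_{|\nu|>N}|\hat h_k(\nu)|\le P/(\delta\sqrt N)$ for integers $N\ge1$.

Integrating term by term,

$$
\tilde I_{\mathbf r}=P\sum_{\nu_1+\dots+\nu_k=0}\Big(\prod_j\hat h_k(\nu_j)\Big)\psi_{\mathbf r,\nu},\qquad
\psi_{\mathbf r,\nu}=G_{\mathbf r}\exp\Big(\frac{2\pi\mathrm i}P\sum_j\nu_jt_{r_j}\Big).
$$

Each $\psi$ has the form $e^{\langle s,t\rangle}$ and modulus at most $e^M$. The absolute coefficients in the whole expansion sum to at most $\Lambda=3\beta P(7B)^D$. Those with some $|\nu_j|>N$ sum to at most $\Lambda DP/(\delta\sqrt N)$. Discard these terms, with $N=\lceil(3\Lambda DP/(\delta\eta))^2\rceil$. The remaining finite sum $\sum c_\psi\psi$ is within $2\eta e^M/3$ of $F$.

*Sampling.* Put $v_r=e^{(t_r-M)/D}$ and $\theta_r=t_r/P\bmod1$. Then

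$$e^{-M}\psi_{\mathbf r,\nu}=\prod_jv_{r_j}^{D/k}e^{2\pi\mathrm i\nu_j\theta_{r_j}}.$$

As a function of $(v,\theta)\in[0,1]^{2R}$, this has modulus at most one and is $8ND$-Lipschitz in the maximum norm.

Let $\Lambda'=\sum|c_\psi|\le\Lambda$. Draw $K$ terms independently with probabilities $|c_\psi|/\Lambda'$. Let $E$ be the average of the functions $\Lambda'\operatorname{Re}(c_\psi\psi/|c_\psi|)$. At any fixed $(v,\theta)$, Hoeffding's inequality shows that $e^{-M}E$ deviates from its mean by more than $\eta/6$ with probability at most $2\exp(-K\eta^2/(72\Lambda^2))$.

Take a union bound over a grid of mesh $\eta/(96\Lambda ND)$. For some $K=O(R\Lambda^2\eta^{-2}\ln(\Lambda ND/\eta))$, one outcome has deviation at most $\eta/6$ on the grid, and hence at most $\eta/3$ everywhere. This $E$ has at most $2K$ exponential terms and satisfies $|E-F|\le\eta e^M$. Since $B\ge4$, the count has the stated form. ∎

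**Proof of Proposition 2.** For $1\le j\le R$, define

$$Q_{j,k}(y)=\frac{T_k(1+(j-y)/R)}{T_k(1+j/R)}.$$

Then $Q_{j,k}(0)=1$ and $|Q_{j,k}|\le1$ on $[0,R]$. Since $T_k(1+x)\ge1+k^2x$ for $x\ge0$, we also have $|Q_{j,k}|\le(1+k^2j/R)^{-1}$ on $[j,R]$.

(a) For $j\le\ell$, let $k_j=\lceil\sqrt{R/j}\rceil$ and

$$q_j(y)=T_{k_j}\Big(1-\frac yj\Big(1-\cos\frac\pi{2k_j}\Big)\Big).$$

For $y\in[0,R]$ the argument lies in $[1-\pi^2/8,1]$, so $|q_j|\le1$. Moreover $q_j(0)=1$ and $q_j(j)=0$.

Set $q=Q_{\ell,k_\ell}^{\,\ell}\prod_{j\le\ell}q_j$ and $p=1-q$. The degree is at most $2\sqrt{R\ell}+4\sqrt{R\ell}$. We have $q(0)=1$, $|q|\le1$ on $[0,R]$, and

$$|q|\le2^{-L}\quad\text{on }\{1,\dots,\ell\}\cup[\ell,R].\tag{4}$$

If $\ell=L$, the bound on the interval comes from $|Q_{\ell,k_\ell}|\le1/2$. If $\ell=R$, the interval is a single root of $q$.

Sort the coordinates so that $t_1\ge\dots\ge t_R$. Consider $\tau\in[M-L,M]$ outside $\bigcup_{j\le\ell}[t_j-\delta,t_j]$. The first $\ell$ windows $g(t_j-\tau)$ are then zero or one, and the first is one. If the $\ell$-th is one, then $y_t(\tau)\ge\ell$. Otherwise all later windows vanish and $y_t(\tau)\in\{1,\dots,\ell-1\}$. In both cases (4) applies. Hence

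$$|e^M-F|=\Big|\int_{-\infty}^Me^\tau q(y_t(\tau))\,d\tau\Big|\le(2^{-L}+\ell\delta+e^{-L})e^M\le3\cdot2^{-L}e^M.$$

(b) Take $p=\beta(1-Q_{1,k}^2)$ with $k=\lceil\sqrt{R/\beta}\rceil$. Then $0\le p\le\beta$ on $[0,R]$, and $p\ge2\beta/(\beta+2)\ge1$ on $[1,R]$. Since $y_t$ vanishes on $[M,\infty)$ and is at least one on $[M-2,M-1]$, we get $(e^{-1}-e^{-2})e^M\le F\le\beta e^M$. ∎

### A.2 The lower bounds

**Proof of Lemma 3.** By linear programming duality, it suffices to bound $\sum_z\chi(z)f(z)$ for functions $\chi$ with $\|\chi\|_1\le1$ that are orthogonal to all polynomials of degree below $D$. Put $c_U=\sum_z\chi(z)\prod_{j\in U}z_j$. Then $|c_U|\le1$, and $c_U=0$ when $|U|<D$.

Divide each entry of $\mu_z$ by $\sqrt{(\rho_a/2)(\rho'_b/2)}$. The result is $Y_0+zY_1$, where

$$
Y_0=\Big(\frac{|H_{ab}|}{\sqrt{\rho_a\rho'_b}}\Big)\otimes\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
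Y_1=\Big(\frac{H_{ab}}{\sqrt{\rho_a\rho'_b}}\Big)\otimes\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

Cauchy–Schwarz gives $\|Y_0\|\le1$ and $\|Y_1\|=\lambda\le1$. Also $Y_0^\top Y_1=0$ and $Y_0Y_1^\top=0$. The matrices $Y_U=\bigotimes_jY_{\mathbf 1[j\in U]}$ therefore have mutually orthogonal row spaces and mutually orthogonal column spaces. It follows that $\|\sum_Uc_UY_U\|\le\lambda^D$.

Obtain $\tilde V$ by multiplying each entry of $V$ by $\prod_j\sqrt{(\rho_{a_j}/2)(\rho'_{b_j}/2)}$. It has rank at most $K$ and Frobenius norm at most $\gamma$, so its trace norm is at most $\gamma\sqrt K$. Thus

$$\sum_z\chi(z)f(z)=\Big\langle\tilde V,\sum_Uc_UY_U\Big\rangle\le\gamma\sqrt K\lambda^D.\qquad∎$$

**Proof of Proposition 4.** Suppose every two-variable factor of max-rank at most $R$ has an approximation of the required accuracy and rank at most $K$. We use four examples.

*The term $\log R$.* For $a,b\in\{1,\dots,R\}$, let $u_r(a,b)=\zeta^{\mathbf 1[a\ne r]+\mathbf 1[b\ne r]}$ with $\zeta=1/(\alpha R)$. An $\alpha$-approximation of $\max_ru_r$ has diagonal entries at least one and other entries in $(0,1/R]$. It is strictly diagonally dominant, so $K\ge R\ge2$.

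*The term $\sqrt{R/\alpha}$.* The previous bound suffices if $R<8$ or $\alpha>R$. Otherwise take $k=\lfloor R/8\rfloor$ gadgets with $H=\frac14\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, so that $\lambda=2^{-1/2}$.

Each gadget has four input bits, and eight assignments have value $-1$. For each such assignment, include the rank-1 term $(4\alpha)^{-d}$, where $d$ is the Hamming distance of the gadget's input from that assignment. The maximum of these $8k$ terms is one if some gadget has value $-1$. Otherwise it is at most $1/(4\alpha)$.

Apply Lemma 3 to an $\alpha$-approximation, with $\gamma=\alpha$ and $D=\lceil2\log(8\alpha\sqrt K)\rceil$. The error is at most $1/8$. Average the resulting polynomial over inputs with exactly $j$ entries equal to $-1$. This gives a univariate polynomial $P(j)$ of degree below $D$, with

$$P(0)\le\tfrac38,\qquad P(1)\ge\tfrac78,\qquad-\tfrac18\le P(j)\le\alpha+\tfrac18\quad(j=0,\dots,k).$$

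Fact A yields

$$\log K+2\log\alpha+7\ge D\ge\sqrt{k/(4\alpha)}.\tag{5}$$

Since $\alpha\le R\le K$, this proves the first lower bound in (1). The example is also a factor of $4k\le R/2$ binary variables with the same rank-1 terms. CP rank is at least the matrix rank obtained by grouping variables, so (5) proves the binary claim as well.

From now on the accuracy is $1+2^{-L}$.

*The term $L$.* Let $\phi(a,b)=\max(a,b)$ on $\{1,\dots,N\}^2$, with $N=\lfloor2^{(L-1)/2}\rfloor$. Taking consecutive differences of rows and then of columns gives $-I_{N-1}$. For an approximation, each entry of this difference matrix changes by at most $2^{1-L}N$. As $2^{1-L}N(N-1)<1$, it remains nonsingular. Thus $K\ge\max(2,N-1)$ and $\log K=\Omega(L)$.

*The term $\sqrt{R\ell}\log\ell$.* For bounded $\ell$, use the first lower bound with $\alpha=5/4$. We may therefore assume that $\ell$ exceeds a large absolute constant.

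Put $N=2^{\lfloor\ell/4\rfloor}$ and $k=\lfloor(R-1)/4\rfloor\ge R/8$. Let $H$ be proportional to the matrix in Fact C. Every absolute row and column sum of that matrix is at least $\ln N$, so $\lambda\le\pi/\ln N\le\ell^{-1/2}$.

For each gadget $j$ and each $s,s'\in\{\pm1\}$, include the rank-1 term

$$(b_j/a_j)^{ss'}\,N^{-\mathbf 1[\sigma_j\ne s]-\mathbf 1[\sigma'_j\ne s']}.$$

All these terms are at most $N$. If a gadget has value $+1$, its four terms are at most one. If it has value $-1$, one of them is at least $1+1/N$. Append a value $\theta\in\{1,1+1/N\}$ to the row variable, and include $\theta$ itself as a last term. Let $\phi$ be the maximum of these $4k+1\le R$ terms.

Write $\phi_\theta$ for the submatrix with $\theta$ fixed. The matrix $N(\phi_{1+1/N}-\phi_1)$ has entries in $[0,1]$. It equals one when all gadgets have value $+1$, and zero when some gadget has value $-1$. The same row operation on the approximation gives a matrix $V$ of rank at most $K$, with entrywise error at most $N^22^{-L}\le2^{-\ell/2}$.

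Apply Lemma 3 with $\gamma=2$ and $D=\lceil(\log K+\ell+2)/\log\ell\rceil$. We obtain a polynomial of degree below $D$ that is within $2^{1-\ell/2}\le2^{-\ell/8}$ of the negation of OR. Since $k\ge\ell/8$, Fact B gives $D=\Omega(\sqrt{R\ell})$. Hence

$$\log K+O(\ell)=\Omega(\sqrt{R\ell}\log\ell).$$

The previous example gave $\ell\le L=O(\log K)$, which completes the proof. ∎

### A.3 The main theorem

**Proof of Theorem 5.** Proposition 4 gives the lower bounds.

For accuracy $1+2^{-L}$, use Proposition 2(a) with $L+4$ in place of $L$, and Proposition 1 with $\eta=2^{-L-4}$. Then $|E-e^M|\le2^{-L-2}e^M$, so $E/(1-2^{-L-2})$ is a $(1+2^{-L})$-approximation. Here $B=O(L)$, and the logarithm of the number of terms is $O(L+\sqrt{R\ell}\log L)$. This is the stated bound when $L\le R$. When $L>R$, use $R\log L\le R\log R+L$.

For $5/4\le\alpha\le18$, the case $L=2$ suffices. For $\alpha\ge R$, use $\sum_ru_r$. For $18<\alpha<R$, use Proposition 2(b) with $\beta=\alpha/9$, and Proposition 1 with $\eta=0.1$. Then $E/0.13$ is an $\alpha$-approximation with $2^{O(\log R+\sqrt{R/\alpha})}$ terms.

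Finally, write a complex rank-1 term as $\prod_i(a_i(x_i)+\mathrm i\,b_i(x_i))$ with $a_i,b_i$ real. Interpolating the polynomial $z\mapsto\prod_i(a_i+zb_i)$ at $z=0,\dots,n$ expresses the real part of this term as a real combination of $n+1$ real rank-1 tensors. A real tensor is the sum of the real parts of its terms, so the bound on real rank follows. ∎

**Proof of Corollary 6.** The upper bound follows from Theorem 5 and Section 3.2. For the lower bound, feed in each point mass on the second variable. After rescaling, the messages to the first variable are the columns of an $\alpha$-approximation of $\phi$. They lie in a space of dimension at most $K$, so Proposition 4 applies. ∎

### A.4 Nonnegative sums

**Proof of Lemma 7.** Means and maxima multiply across blocks, so it suffices to treat one block with $\delta/b$ in place of $\delta$. After scaling and reordering, $w(\mathbf x)=\prod_i\rho_i^{x_i}$ with $\rho_1\ge\dots\ge\rho_N>0$. Let $e_j$ be the elementary symmetric polynomials of the $\rho_i$, and put $\sigma_j=e_j/(\rho_1\cdots\rho_j)$. With $j=N/2+k$,

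$$\bar w(k)=e_j\Big/\binom Nj=\sigma_jw^*(k)\Big/\binom Nj.$$

Every $j$-set omits an index at most $j+1$, and every $(j+1)$-set contains an index at least $j+1$. Hence $\rho_{j+1}e_j\le Ne_{j+1}$ and $e_{j+1}\le N\rho_{j+1}e_j$. Consecutive $\sigma_j$ therefore differ by a factor of at most $N$.

Fix a large integer $Q$. If $\sigma_{N/2}\le N^{2Q+J+1}$, then (i) holds with $C=2Q+2J+2$, because $\binom Nj\ge2^N/N$ on the range considered.

Otherwise $\sigma_j\ge N^{2Q+1}$ throughout that range. Draw independent $j$-sets $X,Y$, each with probability proportional to the product of its $\rho_i$. Then

$$1-\frac{e_{j-1}e_{j+1}}{e_j^2}=\mathbb E\frac1{1+|X\setminus Y|}.$$

Indeed, a monomial with $2d$ exponents equal to one has coefficient $\binom{2d}d$ in $e_j^2$ and $\frac d{d+1}\binom{2d}d$ in $e_{j-1}e_{j+1}$.

Each set has probability at most $1/\sigma_j$. Given $X$, at most $N^{2Q}$ sets $Y$ have $|X\setminus Y|<Q$. So the expectation is at most $1/N+1/Q$. The second differences of $\ln e_j$ are thus $O(1/N+1/Q)$, and those of $\ln\binom Nj$ are $O(1/N)$. Taking $Q$ and then $N$ large in terms of $J$ and $\delta/b$ gives (ii). ∎

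**Proof of Theorem 8.** Fix $\alpha<\alpha_1<\alpha_2<R$. By slightly increasing zero weights, we may assume that we have an $\alpha_1$-approximation with $K$ positive terms. Let $J=j^2$, where $j$ is a large constant depending only on $R$ and $\alpha_2$. Apply Lemma 7 with $b=R-1$ and $e^{2\delta}\alpha_1<\alpha_2$. Suppose that $K\le2^N/N^{C+1}$.

Average over the assignments with each given $k$, on which $\phi$ is constant. Every term is at most $\alpha_1\phi$, so terms of type (i) contribute at most $\alpha_1\phi(k)/N$ in total. Drop them, replace each other term by the exponential of its affine approximation, and rescale. For large $N$ this gives a finite positive measure $\nu$ on $\mathbb R^b$ with

$$\phi(k)\le\int e^{\langle s,k\rangle}d\nu(s)\le\alpha_2\phi(k),\qquad k\in\{-J,\dots,J\}^b.\tag{6}$$

Let $v_1,\dots,v_b$ be the unit vectors and $v_0=(-1,\dots,-1)$. Put $X_r(s)=e^{\langle s,v_r\rangle}/\phi(v_r)$. Evaluating (6) at $0$, $jv_r$, $Jv_r$ and $J(v_r+v_q)$, for $r\ne q$, gives

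$$
\nu(\mathbb R^b)\le\alpha_2,\quad\int X_r^j\,d\nu\ge1,\quad\int X_r^J\,d\nu\le\alpha_2,\quad\int(X_rX_q)^J\,d\nu\le\alpha_28^{-J}.
$$

Let $A_r=\{X_r\ge1/2\}$. Hölder's and Markov's inequalities yield

$$1-\alpha_22^{-j}\le\nu(A_r)^{1-1/j}\alpha_2^{1/j},\qquad\nu(A_r\cap A_q)\le\alpha_22^{-J}.$$

Thus each of the $R$ sets has mass at least $1-o(1)$, and each intersection has mass $o(1)$, as $j\to\infty$. These estimates are uniform in $\nu$. They imply $\alpha_2\ge R-o(1)$, a contradiction for our choice of $j$. ∎

### A.5 The reverse conversion

**Proof of Theorem 9.** (a) Let $\phi=\sum_ru_r$ and $Q=\lceil\alpha R/(\alpha-1)\rceil$. For each nonzero vector of nonnegative integers $(n_r)$ with sum at most $Q$, put

$$q_r=\frac{n_r}{\sum_sn_s},\qquad w_q=\prod_{r:\,q_r>0}(u_r/q_r)^{q_r}.$$

This is a rank-1 tensor, and $w_q\le\phi$ by the arithmetic–geometric mean inequality. At a given point, choose $n_r=\lfloor Qu_r/\phi\rfloor$. Then $\sum n_r\ge Q-R\ge Q/\alpha$, so $q_r\le\alpha u_r/\phi$ and $w_q\ge\phi/\alpha$ there. Hence $\max_q\alpha w_q$ is an $\alpha$-approximation with at most $\binom{Q+R}R=2^{O(R)}$ terms.

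For the lower bound, let $n=R-1$ be large and $\phi=1+|\mathbf x|$, where $|\mathbf x|$ counts the ones. Put $\kappa=\ln(4\alpha)$ and $j=\lfloor n/(4\alpha)^5\rfloor-1$. Consider a term $w=\exp(a_0+\sum_ia_ix_i)\le\alpha\phi$. Say that it *covers* $\mathbf x$ if $|\mathbf x|\ge n/4$ and $w(\mathbf x)\ge\phi(\mathbf x)$. At least half of all points must be covered by some term.

Suppose $w$ covers $\mathbf x$, and write $a_i^+=\max(a_i,0)$ for $i\ge1$. Comparing $w(\mathbf x)$ with $\max w\le\alpha(n+1)$ gives

$$\sum_{i:\,x_i=0}a_i^+\le\kappa.\tag{7}$$

Also $a_0+\sum_ia_i^+\ge\ln(n/4)$, while $a_0$ plus the $j$ largest $a_i^+$ is at most $\ln(\alpha(1+j))$. The remaining $a_i^+$ therefore sum to at least $4\kappa$.

Put $a_i'=\min(a_i^+,4\kappa/j)$ and $\tau=\sum_ia_i'$. Either at least $j$ coefficients reach the cap, or those remaining coefficients are unchanged. In both cases $\tau\ge4\kappa$. For uniform $\mathbf x$, the sum $\sum_{x_i=0}a_i'$ has mean $\tau/2$, and (7) forces it to be at most $\tau/4$. Since $\sum_i(a_i')^2\le4\kappa\tau/j$, Hoeffding's inequality bounds this probability by $e^{-j/8}$. At least $e^{j/8}/2=2^{\Omega(R)}$ terms are needed.

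(b) Let $\phi=1$ on even-parity points and $\phi=2\alpha$ on odd-parity points. It is a linear combination of $1$ and $\prod_i(-1)^{x_i}$. Suppose a positive rank-1 term $w\le\alpha\phi$ is at least $2\alpha$ at two distinct odd points. Exchanging one coordinate where they differ gives two even points with the same product of $w$-values. Then $4\alpha^2\le\alpha^2$, which is impossible. Each of the $2^{n-1}$ odd points needs its own term. ∎
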